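\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{pb}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{Channel-Only Scheduling on Markov Channels: A Sharp $2+\sqrt3$ Bound and a Prophet Inequality for Power-Constrained Age of Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimum average Age of Information (AoI) of power-constrained sensors that generate updates at will and send them over an observed, irreducible, finite-state Markov channel. A \emph{channel-only} policy draws its action from a distribution that depends on the current channel state alone. For i.i.d.\ channels, such policies are known to come within a factor $2$ of the optimum. We show that the corresponding constant for Markov channels is exactly $2+\sqrt3$. The upper bound allows correlation between sensors, arbitrary per-slot interference constraints and packet loss. It does not depend on the number of states or the mixing time, and it holds for the solution of a convex program with no age variables. The matching lower bound needs only one sensor. The same policy is within a factor $3+2\sqrt2$ of a scheduler that knows the entire future of the channel, and this factor cannot be lowered below $2+\sqrt5$. For reversible channels, the constant against causal schedulers lies between $1+\sqrt2$ and $3$. For $N$ independent $Q$-state channels with at most $M$ reliable transmissions per slot, a program with $NQ$ variables gives the same upper bounds up to a factor $1+1/\sqrt M$.
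\end{abstract}

\section{Introduction}
The controller of an industrial wireless network acts on the last report it holds from each sensor. The staleness of that report is measured by the \textit{Age of Information} (AoI) \cite{kaul}. Sensors have small power budgets, share the spectrum, and see fading that persists over many slots. Tang, Wang, Song and Song \cite{tang} combined these features in one model, and asked how small the average AoI can be and which policies approach the minimum. Their method is a linear program over ages and channel states followed by a truncation step. Its stated guarantee concerns many sensors at a fixed ratio of bandwidth to network size.

When the channel is i.i.d.\ over time, there is an answer for networks of every size. At the price of a factor $2$, the scheduler may forget the ages and randomize according to the current channel state \cite{kadota,talak,talakcsi,bhat}. This replaces a dynamic program over all age vectors by a static convex program. The reason is that the age under such a policy is the reciprocal of its delivery rate, while no policy with that rate can do better than half this value.

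With channel memory, the delivery rate no longer controls the age. A channel that is usable half of the time can have arbitrarily long outages. One might therefore expect the price of forgetting the ages to grow with the coherence time or with the number of channel states. One might also expect advance knowledge of outages to be worth an unbounded factor. We show that neither happens.

Our contributions are the following; Table~\ref{tab} collects the constants.
\begin{itemize}
\item On every irreducible finite-state Markov channel, each causal policy can be replaced by a channel-only policy that uses no more power and multiplies the AoI of \emph{every} sensor by at most $2+\sqrt3$. The constant is the best possible, already for one sensor with the channel and power model of \cite{tang}.
\item The same replacement applies to policies that know the whole channel trajectory, with constant $3+2\sqrt2$. In particular, perfect channel prediction improves the minimum AoI by at most this factor.
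\item One convex program yields a policy with these guarantees, and locates the minimum AoI within the same factors. Its size is the number of joint state--action pairs. For the network of \cite{tang} with independent channels, $NQ$ variables suffice at an extra factor $1+1/\sqrt M$.
\end{itemize}
We do not determine the exact constants for reversible channels or for clairvoyant schedulers.

\begin{table}[h]
\centering
\caption{Worst-case AoI ratio of the best channel-only policy}
\label{tab}
\begin{tabular}{llcc}
\hline
Channel & Compared with & Lower bound & Upper bound\\
\hline
i.i.d.\ (known) & causal & $2$ & $2$\\
reversible Markov & causal & $1+\sqrt2$ & $3$\\
Markov & causal & $2+\sqrt3$ & $2+\sqrt3$\\
Markov & clairvoyant & $2+\sqrt5$ & $3+2\sqrt2$\\
\hline
\end{tabular}
\end{table}

Section II discusses earlier work and Section III sets up the model. Section IV proves inequalities for one sensor, and Section V turns them into network policies. Section VI constructs the worst-case channels. Section VII concludes.

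\textit{Notations:} We write $(y)^+=\max\{y,0\}$. For a chain with transition matrix $P$ and stationary law $\eta$, we set $L=I-P$ and $\ip fg=\sum_s\eta(s)f(s)g(s)$. For a function $\xi$ of the state, $\Xi$ denotes multiplication by $\xi$.

\section{Related Work}
For channels without memory, the factor $2$ for stationary randomized policies was proved by Kadota \textit{et al.} \cite{kadota} for broadcast networks and by Talak, Karaman and Modiano \cite{talak} under general interference. The case of observed i.i.d.\ channels follows from \cite{talakcsi}, where channel-only policies are called $\mathcal S$-only policies. Bhat, Vaze and Motani \cite{bhat,bhat2} treat power-constrained fading channels. A recent extension to several access points is \cite{rajagopalan}. These results are the closest predecessors of ours.

For Markov channels, \cite{tang} extends the i.i.d.\ analysis of \cite{tangconf}. Threshold and index policies under incomplete channel knowledge are developed in \cite{yao,wang}. Related work on restless bandits and weakly coupled decision processes includes \cite{zamir,hong}. Dadlani \textit{et al.} \cite{dadlani} compute the joint law of age and age dispersion under channel-only policies on a finite-state Markov channel. We know of no published universal constant comparing these policies with the optimum on Markov channels.

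Several of our tools are standard. Reproducing time averages by a state-dependent randomized policy is basic to stochastic network optimization \cite{neely}. The conservation laws in Lemma~\ref{lem:cons} appear, under additional moment assumptions, in \cite{talakcsi}. Comparisons with a clairvoyant decision maker go back to \cite{krengel}. Our proof of that comparison follows the method of deriving martingale inequalities from pathwise ones \cite{acciaio}, and its last quadratic estimate is of a kind familiar from online load balancing \cite{awerbuch}. We also use a rearrangement inequality of Lorentz \cite{lorentz} and the Wiener--Hopf factorization of a simple random walk \cite{feller}. The cases we need are proved below.

\section{System Model and Problem Formulation}
\subsection{Network Model}
A controller collects updates from $N$ sensors in slots $t=1,2,\ldots$. The joint channel state $S(t)$ is a stationary irreducible Markov chain on a finite set, with transition matrix $P$ and stationary law $\eta$. It is not affected by scheduling.

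After observing $S(t)=s$, the controller picks an action $a(t)=a$ from a finite set $\mathcal A(s)$. Sensor $n$ spends power $\omega_n(s,a)\ge0$ and delivers a fresh update with probability $r_n(s,a)$. Let $d_n(t)\in\{0,1\}$ indicate a delivery. The vector of deliveries is generated from $(s,a)$ with new independent randomness in each slot, and its entries may be dependent. Each $\mathcal A(s)$ contains an idle action that uses no power.

The network of \cite{tang} is the case where $S=(q_1,\ldots,q_N)$ and an action is a set of at most $M$ sensors. A scheduled sensor $n$ spends $\omega(q_n)$ and always succeeds. Other action sets describe interference graphs, several power levels, or non-orthogonal multiple access.

\subsection{Age of Information}
The age of sensor $n$ starts at $x_n(1)=1$ and obeys
\begin{equation}\label{eq:age}
x_n(t+1)=1+(1-d_n(t))\,x_n(t).
\end{equation}
Its average under policy $\pi$ is
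\[
A_n(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E_\pi[x_n(t)].
\]

\subsection{Problem Formulation}
\begin{definition}
A \emph{channel-only} policy draws $a(t)$ from a fixed distribution $\sigma(\cdot|S(t))$, with new randomness in each slot. A \emph{non-anticipated} (causal) policy may use the present and past channel states, past actions and deliveries, and private randomness. A \emph{clairvoyant} policy may also use all future channel states. These classes are denoted by $\Pi_{\rm CO}\subset\Pi_{\rm NA}\subset\Pi_{\rm CL}$.
\end{definition}

Fix positive weights $w_n$ with sum $1$, and budgets $\mathcal E_n$.
\begin{pb}[Power-Constrained AoI]\label{pb:main}
Minimize $J(\pi)=\sum_nw_nA_n(\pi)$ subject to
\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E_\pi[\omega_n(S(t),a(t))]\le\mathcal E_n,\quad\forall n.
\]
\end{pb}
The infima over the three classes satisfy $J^*_{\rm CO}\ge J^*_{\rm NA}\ge J^*_{\rm CL}$. Our aim is to bound them in the other direction.

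\section{Sensor-Level Age Inequalities}
In this section we fix one sensor and drop its index. We first find the quantity that takes the place of the reciprocal delivery rate, and then compare it with the age of an arbitrary delivery process.

\subsection{The Age of a Channel-Only Policy}
For a nonnegative function $\xi$ of the channel state, define
\begin{equation}\label{eq:Phi}
\Phi(\xi)=\sum_{k\ge0}\E\prod_{t=1}^k\frac1{1+\xi(S(t))}.
\end{equation}

\begin{lemma}\label{lem:Phi}
The function $\Phi$ is convex and lower semicontinuous. A channel-only policy that delivers with probability $\xi(s)$ in state $s$ has average age
\begin{equation}\label{eq:exact}
\sum_{k\ge0}\E\prod_{t=1}^k\bigl(1-\xi(S(t))\bigr)\le\Phi(\xi).
\end{equation}
If $\xi\ne0$, then $(L+\Xi)v=1$ has a unique solution $v$, and $v>0$. With $V=\ip1v$ we have $\Phi(\xi)=1+V$ and
\begin{equation}\label{eq:energy}
\ip v{Lv}+\ip v{\Xi v}=V,\qquad \ip v{Lv}\ge0.
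\end{equation}
\end{lemma}
\begin{IEEEproof}
Each product in \eqref{eq:Phi} is continuous and is the exponential of a convex function of $\xi$. This gives the first claim. For $k<t$, the event $x(t)>k$ means that there was no delivery in the preceding $k$ slots. Hence $\E[x(t)]$ increases to the left side of \eqref{eq:exact}. The inequality follows from $1-\xi\le1/(1+\xi)$.

Let $D=(I+\Xi)^{-1}$. If $\xi\neq0$, irreducibility gives $DP$ spectral radius less than one. So $v=\sum_{k\ge0}(DP)^kD1$ is the unique solution of $v=D(1+Pv)$, and $\Phi(\xi)=1+V$. Take the inner product of $(L+\Xi)v=1$ with $v$ to get the identity in \eqref{eq:energy}. By stationarity, $\ip f{Lf}=\frac12\E[(f(S(2))-f(S(1)))^2]\ge0$ for every $f$.
\end{IEEEproof}

\subsection{Comparison with Non-Anticipated Deliveries}
Let $d(t)$ be any $\{0,1\}$-valued process on the same probability space as the channel. Let $x(t)$ be its age \eqref{eq:age}, and assume that its average age $A$ is finite.

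\begin{definition}
A function $\xi$ is a \emph{profile} of $d$ if, along some sequence of horizons $T\to\infty$,
\[
\frac1T\sum_{t=1}^T\Pr(S(t)=s,\ d(t)=1)\to\eta(s)\xi(s),\quad\forall s.
\]
\end{definition}

Fix a profile and its sequence of horizons. Write $\overline Y$ for the limit of $T^{-1}\sum_{t\le T}\E[Y(t)]$. We use finitely many such averages, all bounded, so they exist after passing to a subsequence. Functions of the state under a bar are evaluated at $S(t)$. Put
\[
A_0=\overline x-\tfrac12\le A-\tfrac12,\qquad y(t)=x(t+1)-1 .
\]

\begin{lemma}\label{lem:cons}
We have $\E[x(T)]=O(\sqrt T)$, $\overline{dx}=1$, $\overline y=A_0-\frac12$, $\overline{dx^2}\le2A_0$, and $\xi\ne0$.
\end{lemma}
\begin{IEEEproof}
The first claim follows from $x(T)^2\le2\sum_{t\le T}x(t)$. By \eqref{eq:age}, the increments of $x$ and $x^2$ are $1-dx$ and $1+2x-2dx-dx^2$. Summing the first gives $\overline{dx}=1$, and hence $\overline y=\overline x-1$. Summing the second gives $\overline{dx^2}\le2\overline x-1$. Finally, $1=(\overline{dx})^2\le\overline d\cdot\overline{dx^2}$ shows that $\ip1\xi=\overline d>0$.
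\end{IEEEproof}

We call $d$ non-anticipated if, given $(S(i),d(i))_{i\le t}$, the state $S(t+1)$ has law $P(S(t),\cdot)$. This holds under every policy in $\Pi_{\rm NA}$.

\begin{theorem}\label{thm:causal}
If $d$ is non-anticipated and has profile $\xi$, then
\[
\Phi(\xi)-\tfrac12\le(2+\sqrt3)\bigl(A-\tfrac12\bigr).
\]
If $P$ is also reversible, $2+\sqrt3$ can be replaced by $3$.
\end{theorem}
\begin{IEEEproof}
Multiply $y(t+1)=y(t)+1-d(t+1)x(t+1)$ by $f(S(t+1))$, where $f$ is any function of the state. Non-anticipation gives $\E[y(t)f(S(t+1))]=\E[y(t)(Pf)(S(t))]$. Average over $t$. The boundary terms vanish by Lemma~\ref{lem:cons}, leaving
\begin{equation}\label{eq:balance}
\ip1f=\overline{y\,Lf}+\overline{dxf}.
\end{equation}
Take $f=v$. Since $\xi$ is a profile, $\overline{dv^2}=\ip v{\Xi v}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\overline{dxv}\le\sqrt{2A_0\ip v{\Xi v}}\le\sqrt{2A_0V}.
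\end{equation}
Also $Lv=1-\Xi v\le1$ and $y\geq0$, so $\overline{y\,Lv}\le A_0-\frac12$. Thus $W=V+\frac12=\Phi(\xi)-\frac12$ satisfies $W\le A_0+\sqrt{2A_0W}$. Solving this quadratic inequality gives $W\le(2+\sqrt3)A_0$.

Now let $P$ be reversible, so that $L$ is self-adjoint and positive semidefinite. Define $\beta(s)=\overline{y\,\mathbf 1\{S=s\}}/\eta(s)\ge0$. Then $\overline{y\,Lf}=\ip\beta{Lf}$. Taking $f=\beta$ in \eqref{eq:balance} gives $\ip\beta{L\beta}\le\ip1\beta=A_0-\frac12$. Taking $f=v$ and using \eqref{eq:cs} and \eqref{eq:energy},
\begin{align*}
V&\le\sqrt{(A_0-\tfrac12)\ip v{Lv}}+\sqrt{2A_0\ip v{\Xi v}}\\
&\le\sqrt{(3A_0-\tfrac12)V}.
\end{align*}
Hence $W\le3A_0$.
\end{IEEEproof}

\subsection{Comparison with Clairvoyant Deliveries}
\begin{theorem}\label{thm:prophet}
If $d$ has profile $\xi$, with arbitrary dependence on the past and future of the channel, then
\[
\Phi(\xi)-\tfrac12\le(3+2\sqrt2)\bigl(A-\tfrac12\bigr).
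\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:prophet}. Identity \eqref{eq:balance} fails here, because the age can be correlated with the next channel transition. We use a virtual age instead. It grows by one per slot but is confined to the moving interval $[v(S(t))/\sqrt2,\sqrt2\,v(S(t))]$. It is non-anticipated, and it can be compared with any delivery sequence path by path.
\end{IEEEproof}

\section{Multi-Sensor Opportunistic Scheduling}
In this section, $(\Pi,\rho)$ stands for any one of the pairs
\begin{equation}\label{eq:pairs}
(\Pi_{\rm NA},2+\sqrt3),\quad(\Pi_{\rm CL},3+2\sqrt2),\quad(\Pi_{\rm NA},3),
\end{equation}
where the third requires a reversible channel. We write $J^*_\Pi$ for the value of Problem~\ref{pb:main} over $\Pi$.

\subsection{A Convex Program without Age Variables}
For a channel-only policy $\sigma$, let $\xi_n^\sigma(s)=\sum_a\sigma(a|s)r_n(s,a)$.
\begin{pb}[Channel-Only Design]\label{pb:convex}
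Minimize $\sum_nw_n\Phi(\xi^\sigma_n)$ over $\sigma$, subject to
\[
\sum_{s,a}\eta(s)\sigma(a|s)\omega_n(s,a)\le\mathcal E_n,\quad\forall n.
\]
\end{pb}
By Lemma~\ref{lem:Phi}, this is a convex program on a nonempty polytope. It has a minimizer $\sigma^*$, with value $\Phi^*$. Evaluating the objective takes one linear system per sensor.

\begin{theorem}\label{thm:network}
For every feasible $\pi\in\Pi$ there is a feasible channel-only policy $\sigma$ that uses no more power than $\pi$ at any sensor and satisfies $A_n(\sigma)\le\rho A_n(\pi)$ for all $n$. Moreover,
\[
J^*_\Pi\le J^*_{\rm CO}\le J(\sigma^*)\le\Phi^*\le\rho J^*_\Pi .
\]
\end{theorem}
\begin{IEEEproof}
Choose horizons along which the expected state--action frequencies of $\pi$ converge, and write their limit as $\eta(s)\sigma(a|s)$. The power of $\sigma$ is the limiting power of $\pi$ along these horizons, so $\sigma$ is feasible. For each $n$, the function $\xi_n^\sigma$ is a profile of $d_n$. Lemma~\ref{lem:Phi} and Theorems~\ref{thm:causal} and~\ref{thm:prophet} give
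\[
A_n(\sigma)\le\Phi(\xi_n^\sigma)\le\rho A_n(\pi),
\]
the last inequality being trivial if $A_n(\pi)=\infty$. Sum with the weights and take the infimum over $\pi$ to get $\Phi^*\le\rho J^*_\Pi$. The bound $J(\sigma^*)\le\Phi^*$ is \eqref{eq:exact}.
\end{IEEEproof}

The policy $\sigma^*$ is the same for all pairs in \eqref{eq:pairs}, and it needs no acknowledgments. Since it is non-anticipated, we also obtain $J^*_{\rm NA}\le(3+2\sqrt2)J^*_{\rm CL}$.

\subsection{Independent Channels with a Hard Bandwidth Constraint}
Problem~\ref{pb:convex} can have exponentially many variables in $N$. Consider the network of \cite{tang} with independent ergodic $Q$-state channels $q_n$. Let $\eta_n$ be the stationary law of $q_n$, and let $\Phi_n$ be \eqref{eq:Phi} for this chain alone.

\begin{pb}[Decoupled Design]\label{pb:dec}
Minimize $\sum_nw_n\Phi_n(\xi_n)$ over $\xi_n\in[0,1]^Q$, subject to $\sum_{n,q}\eta_n(q)\xi_n(q)\le M$ and $\sum_q\eta_n(q)\xi_n(q)\omega(q)\le\mathcal E_n$ for all $n$.
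\end{pb}

Given a minimizer $(\xi_n^*)$, define the policy $\tilde\sigma$ as follows. In each slot, sensor $n$ makes a request with probability $\xi^*_n(q_n(t))$, using independent randomness. If there are at most $M$ requests, all are granted. Otherwise $M$ of them are chosen uniformly, as in the truncation step of \cite{tang}.

\begin{theorem}\label{thm:indep}
In this network, $\tilde\sigma$ meets the bandwidth constraint in every slot and meets every power budget. For all $N$ and $M\geq1$,
\[
J(\tilde\sigma)\le\bigl(1+1/\sqrt M\bigr)\rho J^*_\Pi .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:indep}.
\end{IEEEproof}

\section{Worst-Case Channels}
The lower bounds use only the single-sensor model of \cite{tang}. There is one ergodic finite-state channel and one power budget. A transmission in state $s$ always succeeds and costs $\omega(s)>0$.

\begin{theorem}\label{thm:lower}
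For every $\varepsilon>0$ there are single-sensor instances with
\begin{itemize}
\item[(a)] $J^*_{\rm CO}\ge(2+\sqrt3-\varepsilon)J^*_{\rm NA}$;
\item[(b)] $J^*_{\rm CO}\ge(2+\sqrt5-\varepsilon)J^*_{\rm CL}$;
\item[(c)] $J^*_{\rm CO}\ge(1+\sqrt2-\varepsilon)J^*_{\rm NA}$ on a two-state, hence reversible, channel.
\end{itemize}
All these values are finite.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}. In (a) and (b), short usable bursts alternate with long outages, and the outage lengths range over many scales that contribute equally to the AoI. A good policy transmits once per burst. The current state does not reveal whether the burst has just begun, so a channel-only policy with the same budget transmits several times in some bursts and misses others.
\end{IEEEproof}

Part (a) and Theorem~\ref{thm:network} show that the supremum of $J^*_{\rm CO}/J^*_{\rm NA}$, over all instances with finite optimum, equals $2+\sqrt3$. Part (b) shows that the constant against clairvoyant schedulers is strictly larger. Part (c) shows that the factor $2$ already fails on Gilbert--Elliott channels.

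\section{Conclusions}
On an observed finite-state Markov channel with generate-at-will updates, the minimum power-constrained AoI is determined within a universal factor by a convex program in the state--action frequencies. Scheduling from the current channel state alone costs a factor of exactly $2+\sqrt3$ in the worst case. Against perfect channel prediction it costs at most $3+2\sqrt2$. Closing the two remaining intervals in Table~\ref{tab} is open. Our arguments do not cover channels whose state is hidden from the scheduler.

\appendices
\section{Proof of Theorem \ref{thm:prophet}}\label{app:prophet}
Let $\kappa=1/\sqrt2$, $v_t=v(S(t))$ and $B=\ip v{\Xi v}$. Set $H_0=0$. For $t\ge1$, let $G_t=H_{t-1}+1$, and let $H_t$ be the point of $[\kappa v_t,2\kappa v_t]$ nearest to $G_t$. Put $\Delta_t=(H_t^2-G_t^2)^+$. These processes are bounded, and at time $t$ they depend only on $S(1),\ldots,S(t)$.

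\textit{Step 1: the drift of $v$.} Since $Pv-v=\Xi v-1$ and $H_t\ge\kappa v_t$,
\[
\E[H_t(v_{t+1}-v_t)]\ge\kappa B-\E[H_t].
\]
Summation by parts gives
\[
\sum_{t=1}^TH_t(v_{t+1}-v_t)=H_Tv_{T+1}+\sum_{t=1}^Tv_t(G_t-H_t-1).
\]
Averaging, we obtain
\begin{equation}\label{eq:step1}
V+\kappa B\le\overline H+\overline{v(G-H)}.
\end{equation}

\textit{Step 2: the two boundaries.} We claim that
\begin{equation}\label{eq:push}
v_t(G_t-H_t)\le\tfrac\kappa2(G_t^2-H_t^2)-\tfrac\kappa2\Delta_t .
\end{equation}
If $H_t=G_t$, both sides vanish. If $H_t<G_t$, then $v_t=\kappa H_t$ and $\Delta_t=0$, and \eqref{eq:push} follows from $2H_t\le G_t+H_t$. If $H_t>G_t$, then $v_t=2\kappa H_t$, so the left side is at most $-\kappa(H_t^2-G_t^2)$. This equals the right side.

The average of $G_t^2-H_t^2$ telescopes to $2\overline H+1$. Hence \eqref{eq:step1} yields
\begin{equation}\label{eq:step2}
V+\kappa B+\tfrac\kappa2\overline\Delta\le(1+\kappa)\overline H+\tfrac\kappa2 .
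\end{equation}

\textit{Step 3: comparison with the deliveries.} Fix a sample path. Split $\{0,\ldots,T\}$ into blocks, starting one at $0$ and one at each delivery slot. In a block $\{t_0,\ldots,t_0+I-1\}$ we have $y(t)=t-t_0$. Define $c_t\geq0$ by $c_t^2=H_{t_0}^2+\sum_{t_0<i\le t}\Delta_i$.

We claim that $H_t\le c_t+y(t)$ throughout the block. This holds at $t_0$, and by induction
\begin{align*}
H_t^2\le G_t^2+\Delta_t&\le(c_{t-1}+y(t))^2+\Delta_t\\
&\le(c_t+y(t))^2 .
\end{align*}
Let $c$ be the last, and largest, value of $c_t$ in the block. Summing over the block gives $\sum H_t\le cI+\sum y(t)$. We also have
\[
(1+\kappa)cI\le\frac\kappa2c^2+\frac{(1+\kappa)^2}{\kappa}\cdot\frac{I^2}2,
\]
and $I^2/2=\sum(y(t)+\frac12)$. Moreover, $H_0=0$, and $H_{t_0}^2\le2v_{t_0}^2$ at a delivery slot. Sum over all blocks, take expectations and average. Since $\overline{dv^2}=B$ and $\overline y=A_0-\frac12$,
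\begin{align*}
(1+\kappa)\overline H\le{}&\kappa B+\tfrac\kappa2\overline\Delta+\frac{(1+\kappa)^2}\kappa A_0\\
&+(1+\kappa)\bigl(A_0-\tfrac12\bigr).
\end{align*}
Insert this in \eqref{eq:step2}. The terms in $B$ and $\overline\Delta$ cancel, leaving
\[
V+\tfrac12\le\Bigl(3+2\kappa+\frac1\kappa\Bigr)A_0=(3+2\sqrt2)A_0 .
\]
This proves the theorem.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:indep}}\label{app:indep}
\begin{lemma}\label{lem:scale}
For $0<g\le1$, we have $\Phi(g\xi)\le\Phi(\xi)/g$.
\end{lemma}
\begin{IEEEproof}
Assume $\xi\ne0$. Let $(L+g\Xi)v_g=1$ and $V_g=\ip1{v_g}$. Let $(L^*+\Xi)\hat v=1$, where the adjoint $L^*$ belongs to the time-reversed chain. Then $\ip1{\hat v}=V$. Applying \eqref{eq:energy} to $\hat v$ and to $v_g$,
\begin{align*}
V_g=\ip{\hat v}{(L+\Xi)v_g}&=V+(1-g)\ip{\hat v}{\Xi v_g}\\
&\le V+(1-g)\sqrt{VV_g/g}.
\end{align*}
With $\theta=\sqrt{V_g/V}$, this reads $(\theta-1/\sqrt g)(\theta+\sqrt g)\le0$. Hence $V_g\le V/g$.
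\end{IEEEproof}

Requests do not depend on earlier grants, and truncation only removes transmissions. So $\tilde\sigma$ is feasible.

Take any feasible $\pi\in\Pi$. Along a common sequence of horizons, form the profile of each $d_n$ with respect to $q_n$. These profiles are feasible for Problem~\ref{pb:dec}. If $\pi\in\Pi_{\rm NA}$, independence of the channels makes $d_n$ non-anticipated with respect to $q_n$. Theorems~\ref{thm:causal} and~\ref{thm:prophet} therefore give
\begin{equation}\label{eq:declb}
\sum_nw_n\Phi_n(\xi_n^*)\le\rho J^*_\Pi .
\end{equation}

Fix $n$ and let $K_t$ count the requests of the other sensors. A request of sensor $n$ is granted with probability $g_t=\min\{1,M/(1+K_t)\}$. The process $(g_t)$ is stationary and independent of $q_n$. As in \eqref{eq:exact},
\[
A_n(\tilde\sigma)=\sum_{k\ge0}\E\prod_{t=1}^k\bigl(1-g_t\,\xi^*_n(q_n(t))\bigr).
\]
For nonnegative nonincreasing functions $f_t$, we have $\E\prod_tf_t(g_t)\le\E\prod_tf_t(g_1)$. Indeed, by the layer-cake formula it suffices to treat indicators of lower intervals. For those, the right side is $\min_t\E f_t(g_t)$, which bounds the left side. Apply this inequality conditionally on $q_n$. Lemmas~\ref{lem:Phi} and~\ref{lem:scale} then give
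\[
A_n(\tilde\sigma)\le\E[\Phi_n(g_1\xi_n^*)]\le\E[1/g_1]\,\Phi_n(\xi_n^*).
\]

Finally, $\E[1/g_1]=1+\E[(K_1+1-M)^+]/M$. The variable $K_1$ is a sum of independent indicators, with mean and variance at most $M$. If $M=1$, then $\E[(K_1+1-M)^+]\le1$. If $M\ge2$, put $Y=K_1+1-\E K_1$. Then
\begin{align*}
\E[(K_1+1-M)^+]&\le\tfrac12\bigl(\E Y+\sqrt{\E Y^2}\bigr)\\
&\le\tfrac12\bigl(1+\sqrt{1+M}\bigr)\le\sqrt M .
\end{align*}
Together with \eqref{eq:declb}, this proves the theorem.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\subsection{From a Weighted Graph to a Channel}
A \emph{skeleton} is a finite strongly connected directed multigraph with flows $\phi_e>0$ and lengths $\ell_e\ge0$ on its edges. At each vertex $j$, inflow and outflow have a common value $\phi_j$. Edges of positive length are \emph{outages}. We require at least one outage, and no loop of length zero. The head of $e$ is denoted by $e^+$.

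The associated walk leaves $j$ along $e$ with probability $\phi_e/\phi_j$. A \emph{burst} is the sequence of vertex visits between consecutive outages. A \emph{marking rule} selects one visit in each burst, as a function of that sequence. Let $z_j^*$ be the long-run fraction of visits to $j$ that are marked.

For a walk $j_0=j,e_0,j_1,e_1,\ldots$ and a vector $z\ge0$, define
\begin{gather}
U_j(z)=\E\sum_{k\ge0}\ell_{e_k}\prod_{i=0}^k\frac1{1+z_{j_i}},\label{eq:U}\\
\Gamma(z)=\sum_e\phi_e\ell_eU_{e^+}(z),\qquad\Gamma_0=\frac12\sum_e\phi_e\ell_e^2 .\nonumber
\end{gather}

\begin{lemma}\label{lem:embed}
For every skeleton, marking rule and $\varepsilon>0$, there is a single-sensor instance with a feasible $\pi\in\Pi_{\rm CL}$ such that $J(\pi)<\infty$ and
\[
J^*_{\rm CO}\ge\bigl(1+\Gamma(z^*)/\Gamma_0-\varepsilon\bigr)J(\pi).
\]
If the rule marks the first visit of each burst, then $\pi\in\Pi_{\rm NA}$.
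\end{lemma}
\begin{IEEEproof}
\textit{The instance.} Let $h\ge2$ be an integer. Each visit to $j$ becomes a stay in channel state $j$, of geometric duration with mean $h$. Each outage $e$ becomes a deterministic path through $\lceil h^2\ell_e\rceil$ new states. This channel is ergodic. State $j$ has probability $h\phi_j/D_h$, and each state on $e$ has probability $\phi_e/D_h$. Here $D_h=h^2(\Lambda+o(1))$ and $\Lambda=\sum_e\phi_e\ell_e$.

As in Lemma~\ref{lem:Phi}, $\Gamma$ is convex. Since $z^*\ne0$, the vector $U(z)$ solves a nonsingular linear system near $z^*$, so $\Gamma$ is finite and differentiable there. Every partial derivative is strictly negative, because from the head of an outage the walk can reach any vertex and then cross an outage. Set
\[
\omega(j)=-\frac1{\phi_j}\frac{\partial\Gamma}{\partial z_j}(z^*)>0,\qquad C=\sum_j\phi_j\omega(j)z_j^* .
\]
Let $\omega=h$ on outage states, and let the budget be $C/D_h$.

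\textit{The policy $\pi$.} Transmit in the first slot of every marked visit, ignoring an incomplete initial burst. This uses exactly the budget. Each interval between deliveries consists of one outage and parts of two bursts. Burst durations have second moment $O(h^2)$, and outage $e$ occurs at rate $\phi_e/D_h$. By the renewal-reward theorem,
\[
J(\pi)=h^2(\Gamma_0/\Lambda+o(1)).
\]

\textit{Channel-only policies.} For each $h$, take a feasible channel-only policy. Let it transmit with probability $\xi_j$ in state $j$ and $\xi_{e,i}$ in the $i$th state of outage $e$. Feasibility means
\[
\sum_j\phi_j\omega(j)\,h\xi_j+h\sum_e\phi_e\sum_i\xi_{e,i}\le C .
\]
So a given outage contains a transmission with probability $O(1/h)$. Moreover, every subsequence has a further subsequence along which $h\xi_j\to z_j$ for all $j$, with $\sum_j\phi_j\omega(j)z_j\le C$. Along it, a visit to $j$ contains no transmission with probability
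\begin{equation}\label{eq:miss}
\frac{1-\xi_j}{1+(h-1)\xi_j}\to\frac1{1+z_j}.
\end{equation}

By \eqref{eq:exact}, the average age is the expected time of the first transmission from a stationary start. With limiting probability $\phi_e\ell_e/\Lambda$, that start is at a uniform position in outage $e$. Count only outage slots, and apply Fatou's lemma to the sum over finite walks. The lower limit of the average age divided by $h^2$ is then at least
\[
\sum_e\frac{\phi_e\ell_e}\Lambda\Bigl(\frac{\ell_e}2+U_{e^+}(z)\Bigr)=\frac{\Gamma_0+\Gamma(z)}\Lambda .
\]
By convexity and the choice of $\omega$,
\[
\Gamma(z)\ge\Gamma(z^*)-\sum_j\phi_j\omega(j)(z_j-z_j^*)\ge\Gamma(z^*).
\]
Taking $h$ large proves the lemma.
\end{IEEEproof}

\subsection{A Skeleton with Many Scales}
Choose $b>1$, an integer $m\ge0$, and numbers $p>0$, $q\ge0$ with $\gamma=1-p-q>0$. Put $f(\lambda)=1-p\lambda-q/\lambda$ and $\nu=\gamma b^{-2m}$. We require
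\begin{equation}\label{eq:inv}
f(b^2)=\nu .
\end{equation}
Consider the following walk on $\mathbb Z$. From level $j$ it moves to $j+1$ with probability $p$ and to $j-1$ with probability $q$, along edges of length zero. With probability $\gamma$ it crosses an outage of length $b^j$ to level $j-m$. Condition \eqref{eq:inv} says that the vertex flows $\phi_j=b^{-2j}$ are conserved. The flow into $j$ along outages is $\nu\phi_j$.

In each burst, mark the first visit to its lowest level. Let $\alpha$ be the probability that a burst ever goes below its starting level. It is the smallest nonnegative solution of $\alpha=q+p\alpha^2$. A burst starting at $j+k$ has lowest level $j$ with probability $\alpha^k(1-\alpha)$. So at every level the marked fraction of visits is
\begin{equation}\label{eq:zeta}
\zeta=\sum_{k\ge0}\nu b^{-2k}\alpha^k(1-\alpha)=\frac{\nu(1-\alpha)}{1-\alpha b^{-2}} .
\end{equation}
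Define
\[
\Theta=(\zeta+f(b))/\nu ,
\]
and assume $\Theta>1$. With $z\equiv\zeta$, the series \eqref{eq:U} is geometric, with first term $\gamma b^j/(1+\zeta)$ and ratio $(pb+q/b+\gamma b^{-m})/(1+\zeta)$. Its sum is $u\,b^j$, where
\begin{equation}\label{eq:u}
u\,b^{-m}=\frac{\gamma b^{-m}}{\zeta+f(b)-\gamma b^{-m}}=\frac1{\Theta b^{-m}-1},
\end{equation}
provided that $\Theta b^{-m}>1$. This holds in both cases below when $b$ is near $1$.

To obtain a finite skeleton, merge all levels outside $\{1,\ldots,K\}$ into one vertex $*$, and delete the edges from $*$ to itself. Flow is conserved at every other vertex, hence also at $*$. The upward edges make the graph strongly connected. If $q=0$, mark the first visit of each burst; on $\mathbb Z$ this is the rule above. If $q>0$, use the rule above with $*$ counted as lowest.

The burst around a visit to $j$ is found by running the walk forward and its time reversal backward. Until they reach $*$, these agree with the walks on $\mathbb Z$, and they meet an outage with probabilities $\gamma$ and $\nu$ per step. Hence $z_j^*\to\zeta$ as $\min\{j,K-j\}\to\infty$. Truncating \eqref{eq:U} after an arbitrary fixed number of terms shows that $\liminf b^{-j}U_j(z^*)\ge u$ in the same limit.

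There are at most $K+m$ outages, and each contributes $\gamma/2$ to $\Gamma_0$. For $m<j\le K$, the outage from $j$ contributes $\gamma b^{-j}U_{j-m}(z^*)$ to $\Gamma(z^*)$. By \eqref{eq:u},
\begin{equation}\label{eq:ratio}
\liminf_{K\to\infty}\Bigl(1+\frac{\Gamma(z^*)}{\Gamma_0}\Bigr)\ge1+\frac2{\Theta b^{-m}-1}.
\end{equation}

\subsection{Choice of Parameters}
\textit{Part (a).} Take $q=0$, $b=3^{1/(2m)}$ and $p=2/(3b^2-1)$. Then $\alpha=0$, and
\begin{gather*}
f(b^2)=\frac\gamma3=\nu=\zeta=\frac{b^2-1}{3b^2-1},\\
f(b)=\frac{(3b+1)(b-1)}{3b^2-1}.
\end{gather*}
Thus \eqref{eq:inv} holds, and
\[
\Theta b^{-m}=\frac{4b+2}{\sqrt3\,(b+1)}\to\sqrt3\quad\text{as }m\to\infty .
\]
The right side of \eqref{eq:ratio} tends to $1+2/(\sqrt3-1)=2+\sqrt3$. Choose $m$ large, then $K$ large, and apply Lemma~\ref{lem:embed}. First visits are marked, so the resulting policy is non-anticipated.

\textit{Part (b).} Take $m=0$, $\tau=(1+\sqrt5)/2$ and $\alpha=b^{-\tau}$. With $c=1/(1+\alpha^2b^{-2})$, let $p=c\alpha b^{-2}$ and $q=c\alpha$. Then
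\[
f(\lambda)=c\,(1-\alpha/\lambda)(1-\alpha b^{-2}\lambda).
\]
So $\gamma=f(1)=f(b^2)>0$, which gives \eqref{eq:inv}. Also $\alpha$ is the smaller root of $f$, as required. By \eqref{eq:zeta}, $\zeta=c(1-\alpha)^2$. As $b\downarrow1$,
\[
\Theta=\frac{(1-\alpha)^2+(1-\alpha/b)^2}{(1-\alpha)(1-\alpha/b^2)}\to\frac{\tau^2+(\tau+1)^2}{\tau(\tau+2)}=\tau .
\]
The right side of \eqref{eq:ratio} tends to $1+2/(\tau-1)=2+\sqrt5$. Choose $b$ near $1$, then $K$ large, and apply Lemma~\ref{lem:embed}.

\textit{Part (c).} Let a good and a bad state alternate, with geometric durations of means $h$ and $h^2$ and powers $1$ and $h$, respectively. Let $\pi$ transmit when the state is good and the age is at least $\sqrt2h^2$. When the age reaches this threshold, the state is bad with probability $1-o(1)$. So the time between deliveries, divided by $h^2$, converges with its first two moments to $\sqrt2$ plus a unit exponential variable. With $\mu=1+\sqrt2$,
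\[
J(\pi)/h^2\to(\mu^2+1)/(2\mu)=\sqrt2 .
\]
Take the power of $\pi$, which is $(1+o(1))/(\mu h^2)$, as the budget.

A feasible channel-only policy has $h\xi_{\rm good}\le1/\mu+o(1)$ and $\xi_{\rm bad}=O(h^{-3})$. By \eqref{eq:miss}, it stays silent through a good period with probability at least $\mu/(\mu+1)-o(1)$. It stays silent through a bad period with probability $1-o(1)$. A stationary start is bad with probability $1-o(1)$. Counting the bad slots before the first transmission and applying Fatou's lemma,
\[
\liminf_{h\to\infty}\frac{J^*_{\rm CO}}{h^2}\ge\sum_{k\ge0}\Bigl(\frac\mu{\mu+1}\Bigr)^k=2+\sqrt2 .
\]
The limiting ratio is at least $(2+\sqrt2)/\sqrt2=1+\sqrt2$.

In all three parts $J(\pi)<\infty$, so $J^*_{\rm CO}$ is finite by Theorem~\ref{thm:network}.\hfill$\blacksquare$

\end{document}
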